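# Subspace clustering through reweighted sparse optimization: four subspaces and no more

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a subspace arrangement by fitting one hyperplane at a time to the whole unlabeled dataset, with weights recomputed from the residuals. Bako observed that this can succeed when no subspace holds a majority of the data. We determine how many subspaces the principle can handle, for isotropic Gaussian data with any proportion of isotropic outliers. With at most four subspaces, of arbitrary dimensions, angles and proportions, the reweighted convex scheme can stall only at exact solutions, in the limit of small regularization and large samples. With five hyperplanes this fails, and no other monotone loss helps: one false hyperplane is a local optimum for all of them at once. The limit can be raised by allowing negative weights. Weights with $\ell$ sign changes handle exactly $2\ell+4$ subspaces, using $O(n\log n)$ points in $\mathbb R^n$ for fixed $\ell$ and accuracy.**

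***Index Terms*—Subspace Clustering, Reweighted Convex Optimization, Spurious Local Optima, Hyperplane Arrangement.**

## I. Introduction

We are given unlabeled points $y_1,\dots,y_N$ from a union of subspaces $\mathcal S_1,\dots,\mathcal S_s\subset\mathbb R^n$. A common way to find the subspaces is to fit a single model robustly to all the points, remove those it explains, and repeat. Bako [1] implemented this by a sequence of convex programs, reweighted as in [2]. The unweighted program also appears in [3], [4]. The guarantee in [1] requires one subspace to carry most of the weight. Yet with reweighting, four equally populated subspaces of $\mathbb R^6$ were recovered in every trial, even when they were hyperplanes. Does reweighting really remove the need for a dominant subspace?

Related results fall into three groups.

- *Guarantees for single-model fitting* assume dominance or special geometry. In [5], one subspace must outweigh all the others together. The results of [6], [7] on $\ell_1$ hyperplane fitting need a dominant hyperplane, except that [6] finds the global minimizers for two hyperplanes, for orthogonal ones and for three equiangular ones. In the last case the $\ell_1$ fit fails below $60^\circ$. The global convergence theorem of [8] concerns a single subspace among outliers.
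- *Negative results* describe fits that bridge several noisy structures [9], [10].
- *Algebraic and moment methods* [11]–[15] learn many hyperplanes, subspaces or regressions by other means. They do not say whether robust fitting has spurious solutions.

In this note we show that reweighting removes the need for dominance up to exactly four subspaces.

1. For $s\le4$, the scheme of [1], in its hyperplane form, can stall only at exact solutions (Theorem 1). No condition is placed on dimensions, intersections, angles or proportions. With arbitrarily small random perturbations it terminates exactly, from any rank-one start if its exponent satisfies $\nu\ge2$, and from any start if also $\nu>n/2$. The value $n/2$ is sharp (Proposition 1).
2. Five hyperplanes at mutual angle $60^\circ$ trap the scheme (Theorem 2). They also trap every monotone loss, without any noise, and in high dimension gradient flow from a random start fails with probability tending to one (Theorem 3).
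3. Weights with $\ell$ sign changes remove all spurious solutions for $2\ell+4$ subspaces, and cannot do so for $2\ell+5$ (Theorems 4 and 5).

The reason is that the reweighted objective behaves like an electrostatic potential with charges on the spaces $\mathcal S_i^\perp$. At an equilibrium, four forces span at most three dimensions, where Earnshaw's principle [16] forbids stability. That principle has been applied to other landscapes [17]. Our five hyperplanes adapt the equiangular example of [6] and the simplex examples for Gaussian mixture modes [18]. Our signed kernels are smoothed versions of the Fourier moments used in [12] to estimate a smallest variance.

## II. Analysis of the reweighted scheme

Let $\mathcal S_1,\dots,\mathcal S_s$ be distinct nonzero proper subspaces, let $\mathcal S_0=\mathbb R^n$, and let $P_i$ be the orthogonal projector onto $\mathcal S_i$. Norms are Euclidean or spectral, and $g$ denotes a standard Gaussian scalar or vector.

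**Assumption 1.** *The points are independent. Each receives a hidden label $i\in\{0,\dots,s\}$ with probability $\pi_i$ and is then drawn from $\mathcal N(0,P_i)$. Here $\pi_1,\dots,\pi_s>0$.*

Label $0$ marks outliers and is dropped if $\pi_0=0$. We write $\mathbb E_i$ for expectation given label $i$.

Let $\mathcal Q=\{Q=Q^\top\succeq0:\operatorname{tr}Q=1\}$. Call $Q\in\mathcal Q$ *exact* if $QP_i=0$ for some $i\ge1$. For hyperplanes this means $Q=I-P_i$. Fix $\nu>1$ and $\zeta>0$, and put
$$\sigma=\zeta^{1/\nu},\qquad p=\nu-1,\qquad w(t)=\frac1{1+t^\nu},\qquad \phi(t)=\int_t^\infty w(u)\,du .$$
One step of the scheme replaces $Q$ by an element of
$$\mathcal T(Q)=\arg\min_{R\in\mathcal Q}J^Q(R),\qquad J^Q(R)=\frac1N\sum_{j}w(\|Qy_j\|/\sigma)\,\|Ry_j\|. \tag{1}$$
This is iteration (9) of [1] with $P=I-Q$ and $\operatorname{tr}P=n-1$. We use this trace whatever the dimensions of the subspaces, for a reason given in Section II-C. Define the score
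$$F_N(Q)=\frac1N\sum_j\phi(\|Qy_j\|/\sigma),\qquad F=\mathbb EF_N .$$

**Lemma 1.** *Let $R\in\mathcal T(Q)$. Every $Q'\ne Q$ on the segment $[Q,R]$ satisfies $F_N(Q')\ge F_N(Q)$, with strict inequality if $Q\notin\mathcal T(Q)$.*

*Proof.* Convexity of $\phi$ gives $F_N(Q')-F_N(Q)\ge(J^Q(Q)-J^Q(Q'))/\sigma$, and $J^Q$ is convex. □

### A. Two maximum principles

For a unit vector $b$, let
$$U_{q,\kappa}(b)=\sum_{i=1}^s\pi_i\,(\|P_ib\|^2+\kappa^2)^{-q/2}.$$
Derivatives along a unit vector $v\perp b$ are taken on the curve $b\cos t+v\sin t$.

**Lemma 2.** *Let $q\ge1$, $L=q+3\ge s$, $0<\varepsilon\le1$ and $0\le\kappa\le\varepsilon^2/(2L)$. If $\|P_ib\|\ge\varepsilon$ for all $i$, then along some $v$ the first or the second derivative of $U_{q,\kappa}$ at $b$ is at least $\varepsilon(1-\pi_0)/32$.*

*Proof.* Sums run over $i\ge1$. Put $r_i=\|P_ib\|$, $\omega_i=\pi_i(r_i^2+\kappa^2)^{-q/2-1}$, and
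$$M=\sum\omega_ir_i^2,\qquad T=\sum\omega_i(1-r_i^2).$$
We have $\kappa^2/r_i^2\le r_i^2/(4L^2)$. Hence $\omega_ir_i^2\ge\pi_i(1+\frac1{4L^2})^{-L/2}$, and $M\ge(1-\pi_0)/2$.

Write a unit vector of $\mathcal S_i^\perp$ closest to $b$ as $b_i=\sqrt{1-r_i^2}\,b+r_iu_i$, with $u_i\perp b$ a unit vector. Then
$$v^\top P_ib=-r_i\sqrt{1-r_i^2}\;u_i^\top v,\qquad v^\top P_iv\le1-r_i^2(u_i^\top v)^2 ,$$
with equality in the second relation for a hyperplane. The gradient is therefore $q\sum\gamma_iu_i$, where $\gamma_i=\omega_ir_i\sqrt{1-r_i^2}$. The second derivative is
$$q\sum\omega_i\Big[(q+2)\frac{(v^\top P_ib)^2}{r_i^2+\kappa^2}-v^\top P_iv+r_i^2\Big]. \tag{2}$$
Since $r_i^2/(r_i^2+\kappa^2)\ge1-r_i^2/(4L^2)$, this is at least $q\,[v^\top Av-T-M/(4L)]$, where
$$A=\sum a_iu_iu_i^\top,\qquad a_i=\omega_i\big[(q+2)(1-r_i^2)+r_i^2\big]\le L\omega_i .$$
Note that $\operatorname{rank}A\le L$ and $\operatorname{tr}A=(L-1)T+M$.

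If $\|\sum\gamma_iu_i\|\ge\varepsilon M/(2\sqrt L)$, the gradient is large enough. Otherwise we claim that $\lambda_{\max}(A)\ge T+M/(2L)$. If $T\le M/2$, this follows from $\lambda_{\max}(A)\ge\operatorname{tr}A/L$.

If $T>M/2$, consider the $s\times s$ Gram matrix of the vectors $\sqrt{a_i}\,u_i$, which has the same nonzero eigenvalues as $A$. Testing it on $(\gamma_i/\sqrt{a_i})_i$ shows that its least eigenvalue is at most
$$\frac{\|\sum\gamma_iu_i\|^2}{\sum\gamma_i^2/a_i}\le\frac{\varepsilon^2M^2/(4L)}{\varepsilon^2T/L}\le\frac M2 .$$
The remaining eigenvalues, at most $L-1$ in number, sum to at least $(L-1)T+M/2$. This proves the claim. Along a leading eigenvector of $A$, (2) is then at least $qM/(4L)\ge(1-\pi_0)/32$. □

The convex relaxation could create new optima of higher rank. The next lemma, which holds for arbitrary data, will exclude them.

**Lemma 3.** *Let $k\ge2$ and $q>0$. Let $\eta\ne0$ be a finite measure with compact support in $\mathbb R^k\setminus\{0\}$, and let $D=\dim\operatorname{span}\{xx^\top:x\in\operatorname{supp}\eta\}$. If*
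$$(q+2)(k-1)>D-1, \tag{3}$$
*then $G(Q)=\int\|Qx\|^{-q}d\eta(x)$ has no local maximum on $\{Q\succ0:\operatorname{tr}Q=1\}$. Condition (3) always holds when $k<2q+2$.*

*Proof.* Let $Q$ be a critical point. Put $z=Qx$ and $C=\int\|z\|^{-q-2}xx^\top d\eta$. Criticality says that $QC+CQ$ is a multiple of $I$. The map $X\mapsto QX+XQ$ is injective and $0\ne C\succeq0$, so $C$ is a positive multiple of $Q^{-1}$. Rescale $\eta$ so that $C=Q^{-1}$.

Give symmetric matrices the inner product $\langle X,Y\rangle=\operatorname{tr}(XCY)$. Then
$$\langle Q,\Delta\rangle=\operatorname{tr}\Delta,\qquad\langle zz^\top,\Delta\rangle=z^\top\Delta x,\qquad\langle zz^\top,zz^\top\rangle=\|z\|^2x^\top Qx .$$
The second derivative of $G$ along $\Delta$ is
$$q\big[(q+2)\langle\Delta,K\Delta\rangle-\langle\Delta,\Delta\rangle\big],\qquad K\Delta=\int\|z\|^{-q-4}\langle zz^\top,\Delta\rangle\,zz^\top d\eta. \tag{4}$$
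The operator $K$ is self-adjoint and positive semidefinite, with rank at most $D$. Moreover
$$KQ=QCQ=Q,\qquad\operatorname{tr}K=\operatorname{tr}(CQ)=k.$$
The traceless matrices form the orthogonal complement of $Q$. On them $K$ has trace $k-1$ and rank at most $D-1$, so it has an eigenvalue of at least $(k-1)/(D-1)$. By (3), the expression (4) is positive along the corresponding eigenvector. The last assertion follows from $D-1\le(k-1)(k+2)/2$. □

### B. Exact recovery

Let $\Lambda_m(\sigma)$ equal $\sigma^m$, $\sigma^p\log(1/\sigma)$ or $\sigma^p$, according as $m<p$, $m=p$ or $m>p$. In all cases $\zeta=o(\Lambda_m)$ as $\sigma\to0$. If $\nu\ge2$, then $\Lambda_m=o(\Lambda_1)$ for $m\ge2$.

**Lemma 4.** *Let $A_\sigma\to A$ as $\sigma\to0$, where $A$ has rank $m\ge1$. Let $u$ be uniform on the unit sphere of the row space of $A$. For a constant $c_m>0$ depending only on $m$ and $\nu$,*
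$$\limsup_{\sigma\to0}\frac{\mathbb E\,\phi(\|A_\sigma g\|/\sigma)}{\Lambda_m(\sigma)}\le c_m\,\mathbb E\|Au\|^{-\min(m,p)}.$$
*If every $A_\sigma$ has rank $m$, the ratio converges to the right side.*

*Proof.* For a chi variable $\chi_m$, put
$$f(\sigma)=\mathbb E\,\phi(\chi_m/\sigma)=\mathrm{const}\cdot\sigma^m\int_0^\infty\phi(t)t^{m-1}e^{-\sigma^2t^2/2}dt .$$
As $\phi$ is bounded and $\phi(t)\sim t^{-p}/p$ at infinity, $f\sim c_m\Lambda_m$. Now $\mathbb E\phi(\|Ag\|/\sigma)=\mathbb Ef(\sigma/\|Au\|)$, and $\|Au\|$ ranges over a compact subset of $(0,\infty)$. This settles the case $A_\sigma=A$.

In general, the expectation depends only on the singular values of $A_\sigma$ and decreases in each. Compare with $(1-\epsilon)A$, and also with $(1+\epsilon)A$ when the ranks agree, and let $\epsilon\to0$. □

Let $J_i^Q$ be the part of the sum $J^Q$ coming from label $i$. Call a sample *regular* if
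$$|F_N(Q)-F(Q)|\le\zeta,\qquad|J_i^Q(X)-\mathbb EJ_i^Q(X)|\le\zeta$$
for all $i$, all $Q\in\mathcal Q$ and all $\|X\|\le1$. For fixed $\zeta$, the uniform law of large numbers shows that, almost surely, the sample is regular for all large $N$.

The phrase *for small $\zeta$ and large $N$* will mean: for each $\zeta$ below a threshold depending on the model and the fixed parameters, almost surely for all large $N$.

**Lemma 5.** *Let $\sigma\to0$ along a sequence, with regular samples. Let $Q_\sigma\to Q$ in $\mathcal Q$, where $\mathcal I=\{i:QP_i=0\}$ is nonempty. Suppose that $\|Q_\sigma y\|/\sigma\to0$ in probability under each label in $\mathcal I$. Then eventually every $R\in\mathcal T(Q_\sigma)$ satisfies $RP_i=0$ for all $i\in\mathcal I$.*

*Proof.* The weight $w(\|Q_\sigma y\|/\sigma)$ tends in probability to $1$ under labels in $\mathcal I$, and to $0$ under the others. Write $J_i=J_i^{Q_\sigma}$. Uniformly in $\|X\|\le1$, we get $J_i(X)\to\pi_i\mathbb E_i\|Xy\|$ for $i\in\mathcal I$, and $J_i(X)\to0$ otherwise.

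Let $\Pi$ project onto $\sum_{i\in\mathcal I}\mathcal S_i\subset\ker Q$, and choose a unit vector $b$ with $\Pi b=0$. There is $c>0$ such that $\sum_{i\in\mathcal I}\pi_i\mathbb E_i\|Xy\|\ge c\|X\Pi\|$ for all $X$. Given $R\in\mathcal Q$, set
$$R'=(I-\Pi)R(I-\Pi)+\operatorname{tr}(R\Pi)\,bb^\top\in\mathcal Q .$$
Then $R'\Pi=0$ and $\|R-R'\|\le(n+2)\|R\Pi\|$. Uniformly in $R$,
$$J^{Q_\sigma}(R)-J^{Q_\sigma}(R')\ge\sum_{i\in\mathcal I}J_i(R\Pi)-\sum_{i\notin\mathcal I}J_i(R-R')\ge(c-o(1))\|R\Pi\|.$$
Hence every minimizer eventually has $R\Pi=0$. □

Nonsmooth empirical objectives can have minute local optima even when their expectations have none [19]. We therefore examine the score at a fixed, arbitrarily small resolution.

**Definition 1.** *A matrix $Q\in\mathcal Q$ is $\delta$-stalled if $F_N(Q')\le F_N(Q)+\zeta$ for all $Q'$ in $B(Q,\delta)=\{Q'\in\mathcal Q:\|Q'-Q\|\le\delta\}$.*

**Theorem 1.** *Let $s\le4$, $\nu\ge2$ and $\delta>0$. For small $\zeta$ and large $N$, the following holds. Let $Q$ be $\delta$-stalled, and suppose that*

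*(a) $\nu>n/2$, or (b) $F_N(Q)\ge\min_{\|b\|=1}F_N(bb^\top)$.*

*Then every element of $\mathcal T(Q)$ is exact. If moreover $Q$ maximizes $F_N$ over $B(Q,\delta)$, then $Q$ itself is exact.*

By Lemma 1, condition (b) holds along every run that starts at a rank-one matrix.

*Proof.* The last claim follows from the first, because a local maximizer belongs to $\mathcal T(Q)$ by Lemma 1.

Suppose the first claim fails. Then there are a sequence $\sigma\to0$, regular samples, and stalled matrices $Q_\sigma\to Q$ satisfying (a) or (b), such that each $\mathcal T(Q_\sigma)$ contains an inexact matrix.

*Step 1: the limit $Q$ is exact.* Assume it is not. Define
$$V=\operatorname{im}Q,\quad k=\dim V,\quad m_i=\operatorname{rank}(QP_i)\ge1,\quad m=\min_im_i,\quad q=\min(m,p).$$
If $k\ge2$, let $\mathcal M$ consist of the matrices in $\mathcal Q$ with image $V$. If $k=1$, let it consist of the rank-one matrices in $\mathcal Q$ near $Q$. The ranks $m_i$ are constant on $\mathcal M$. By Lemma 4, $F/\Lambda_m$ converges on $\mathcal M$ to
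$$G(Q')=\sum_{i\in\mathcal J}\pi_ic_{m_i}\mathbb E\|Q'u_i\|^{-q}.$$
Here $u_i$ is uniform on the unit sphere of $\operatorname{im}(P_iQ')$. The set $\mathcal J$ is $\{i:m_i=m\}$ if $m\le p$, and contains all labels otherwise.

Lemma 4 also gives $\limsup F(Q_\sigma)/\Lambda_m\le G(Q)$. Since $Q_\sigma$ is stalled and $\zeta=o(\Lambda_m)$, it follows that $Q$ is a local maximum of $G$ on $\mathcal M$.

If $k=1$, then $q=1$ and $G(bb^\top)=c_1(\pi_0+U_{1,0}(b))$. This contradicts Lemma 2, as $s\le4$.

Let $k\ge2$. Projecting the $u_i$ onto $V$ puts $G$ in the form of Lemma 3. These projections never vanish, because $u_i\in P_iV$. We obtain a contradiction by checking (3).

- Suppose $m>p$. Under (b) we would have $F(Q_\sigma)\ge\mathbb E\phi(|g|/\sigma)-2\zeta\sim c_1\Lambda_1$, which forces $m=1\le p$. So (a) holds, and $k\le n<2\nu=2q+2$.
- Suppose $m\le p$ and $k<2m+2$. Then again $k<2q+2$.
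- Suppose $m\le p$ and $k\ge2m+2$. Then $0\notin\mathcal J$, since $m_0=k$. The measure is supported on at most four subspaces of dimension $m$, so
$$D\le2m(m+1)<(m+2)(2m+1)\le(q+2)(k-1).$$

*Step 2: the next iterate is exact.* Let $\mathcal I=\{i:QP_i=0\}$. Comparing the stalled matrix $Q_\sigma$ with $Q$ gives
$$F(Q_\sigma)\ge\phi(0)\sum_{i\in\mathcal I}\pi_i-o(1).$$
Labels outside $\mathcal I$ contribute $o(1)$ to the left side. Since $\phi$ is strictly decreasing, $\|Q_\sigma y\|/\sigma\to0$ in probability under each label in $\mathcal I$. Lemma 5 now contradicts the choice of the sequence. □

Exactness can be read from the data. Define the *core* of $R$ as the set of data points in $\ker R$ that lie in the span of the other data points in $\ker R$. Algorithm 1 descends through successive cores, in the spirit of the filtrations of [20].

---
**Algorithm 1** Perturbed reweighted clustering

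**Inputs:** data $Y$, number $s$ and common dimension $d$ of the subspaces, parameters $\nu,\zeta,\delta$.

**Repeat** $s$ times:

1. Set $Z\leftarrow Y$.
2. While $\dim\operatorname{span}Z>d$, work with the data $Z$ inside $\operatorname{span}Z$:
   - Choose any rank-one $Q\in\mathcal Q$. If $\nu>n/2$, any $Q\in\mathcal Q$ is allowed.
   - Compute $R\in\mathcal T(Q)$. If its core is empty, draw $\tilde Q$ uniformly from $B(Q,\delta)$, replace $Q$ by whichever of $R,\tilde Q$ scores higher, and repeat this step.
   - Replace $Z$ by the core of $R$.
3. Output $\operatorname{span}Z$ and remove $Z$ from $Y$.

---

**Corollary 1.** *Let $s\le4$ subspaces have common dimension $d$, and let $\nu\ge2$ and $\delta>0$. For small $\zeta$ and large $N$, Algorithm 1 returns all the subspaces exactly, after a finite expected number of convex programs.*

*Proof.* Almost surely, whenever a point with label $i$ lies in the span of some other points, that span contains $\mathcal S_i$. Once each cluster has more than $d$ points, the core of $R$ is therefore the union of the clusters with $RP_i=0$. So every inner run sees one of finitely many submodels, and Theorem 1 applies to all of them with a common threshold for $\zeta$.

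The score never decreases within a run. If $Q$ is not stalled, some $Q'\in B(Q,\delta)$ gains more than $\zeta$. Shrink the convex set $B(Q,\delta)$ toward $Q'$ by a small fixed ratio. By uniform continuity of $F_N$, every point of the shrunken set gains more than $\zeta/2$. Thus $\tilde Q$ achieves such a gain with probability bounded below independently of $Q$.

At most $2\phi(0)/\zeta$ such gains are possible, so the run ends in finite expected time. Each run lowers $\dim\operatorname{span}Z$, and at dimension $d$ exactly one cluster remains. □

### C. Role of the exponent and of the trace

Call $Q_0$ a *trap* if there is $\delta_0>0$ such that $B(Q_0,2\delta_0)$ contains no exact matrix and, for small $\zeta$ and large $N$,
$$F_N(Q_0)>\max\{F_N(Q):Q\in\mathcal Q,\ \delta_0\le\|Q-Q_0\|\le2\delta_0\}. \tag{5}$$
By Lemma 1, a run started at $Q_0$ cannot cross this shell, with or without perturbations of size $\delta\le\delta_0$. The maximizer of $F_N$ over $B(Q_0,2\delta_0)$ then violates the conclusion of Theorem 1.

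**Proposition 1.** *Let $1<\nu<n/2$. For a single hyperplane with $\pi_0$ close enough to $1$, the matrix $I/n$ is a trap. It also captures the run started from uniform weights.*

*Proof.* Near $I/n$, both ranks $m_0=n$ and $m_1=n-1$ exceed $p$. By Lemma 4, $F/\sigma^p$ converges uniformly there to $\pi_0G_0+\pi_1G_1$. Here $G_1$ is continuous and $G_0(Q)=c_n\mathbb E\|Qu\|^{-p}$, with $u$ uniform on the sphere.

By symmetry, $I/n$ is critical for $G_0$, and the operator $K$ in (4) is scalar on traceless matrices. Its trace there is $n-1$, so the scalar is $2/(n+2)$. Since $2(p+2)<n+2$, the point $I/n$ is a strict local maximum of $G_0$. For small $\pi_1$, (5) follows, even with its left side replaced by the minimum of $F_N$ over a small fixed ball about $I/n$.

The convex function $\mathbb E\|Rg\|$ has a critical point with positive definite Hessian at $I/n$, which is therefore its unique minimizer on $\mathcal Q$. For small $\pi_1$ and large $N$, the unweighted solution thus lies in that ball. □

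*Remark.* For $2\le d\le n-2$ and $\nu\ge2$, the constraint $\operatorname{tr}P=d$ used in [1] creates spurious optima already for two subspaces. Take $\mathcal S_i=A_0\oplus A_i$ with equal proportions, where $A_0,A_1,A_2$ are orthogonal of dimensions $d-2,2,2$. Consider the projectors $Q$ whose kernel is $A_0$ plus one line from each of $A_1$ and $A_2$. On this compact family, $F/\Lambda_1\to c_1$. Any feasible $Q$ has $\dim\ker Q\le d$, so no other feasible matrix has $\operatorname{rank}(QP_1)=\operatorname{rank}(QP_2)=1$. On a thin shell around the family, Lemma 4 bounds the limit by a number close to $c_1/2$.

## III. Special case of equiangular hyperplanes

Let $n\ge s$. Take a unit vector $b_0$ and unit vectors $u_1,\dots,u_s\perp b_0$ forming a regular simplex centered at zero. Let $\mathcal A_s$ be the model with $\pi_1=\dots=\pi_s=1/s$ on the hyperplanes with normals
$$b_i=b_0\cos\theta+u_i\sin\theta,\qquad\tan^2\theta=2/3 .$$
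The normals of $\mathcal A_5$ meet at $60^\circ$. In $\mathbb R^6$, one may take the hyperplanes $\{x:x_i=x_6\}$, $i=1,\dots,5$.

The point $b_0$ is critical for $U_{q,0}$. Since $\frac1s\sum(u_i^\top v)^2\le\frac1{s-1}$, expression (2) is at most a positive multiple of $q+2+\tan^2\theta-(s-1)$. Hence
$$b_0\text{ is a strict local maximum of }U_{q,0}\text{ whenever }q\le s-4. \tag{6}$$

**Theorem 2.** *For $\mathcal A_5$ and every $\nu\ge2$, the matrix $Q_0=b_0b_0^\top$ is a trap.*

*Proof.* For $Q$ near $Q_0$, let $G(Q)=\frac{c_1}5\sum\|QP_i\|^{-1}$, summed over those $i$ with $\operatorname{rank}(QP_i)=1$. By Lemma 4, $\limsup F(Q_\sigma)/\Lambda_1\le G(Q)$ whenever $Q_\sigma\to Q$, and $F(Q_0)/\Lambda_1\to G(Q_0)$.

If $Q\ne Q_0$ has rank one, then $G(Q)<G(Q_0)$ by (6). Otherwise, index $i$ contributes only when $Q$ has rank two and $b_i\in\operatorname{im}Q$. The normals are linearly independent, so at most two indices contribute. This gives $G(Q)\le G(Q_0)/2$ near $Q_0$. Compactness of the shell yields (5). □

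One might hope that a different robust loss would do better. None does. Call $\rho$ *monotone* if it is nondecreasing and nonconstant on $(0,\infty)$, finite at zero, and of at most polynomial growth.

**Theorem 3.** *Let $y$ follow the model $\mathcal A_5$.*

1. *There is a neighborhood of $b_0$ in which every unit vector $b\ne b_0$ satisfies*
$$\Pr(|b^\top y|\le t)<\Pr(|b_0^\top y|\le t)\qquad\text{for all }t>0 .$$
*In particular, $b_0$ is a strict local minimum of $\mathbb E\rho(|b^\top y|)$ for every monotone $\rho$.*
2. *Fix a monotone $\rho$ and start the descending gradient flow of $\mathbb E\rho(|b^\top y|)$ at a uniformly random unit vector. With probability tending to one as $n\to\infty$, it stays bounded away from $\pm b_1,\dots,\pm b_5$ forever.*

Part 1 covers consensus counts, M-estimators, trimmed sums and residual quantiles, at all scales simultaneously.

*Proof.* 1) The function $H_t(x)=\Pr(|g|\le tx)$ is concave and strictly increasing for $x>0$. By Jensen's inequality,
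$$\Pr(|b^\top y|\le t)=\tfrac15\sum_iH_t(1/\|P_ib\|)\le H_t(U_{1,0}(b)),$$
with equality at $b_0$. Now apply (6).

2) Let $H(x)=-\mathbb E\rho(|g|/x)$. Its derivative $H'(x)=\sqrt{2/\pi}\int te^{-t^2x^2/2}d\rho(t)$ is positive and decreasing. Put $c_i=b_i^\top b$. After rescaling time, the flow is
$$\dot b=\sum_ih_i\,(b_i-c_ib),\qquad h_i=H'\big((1-c_i^2)^{-1/2}\big)\,\mu(c_i),\qquad\mu(c)=\frac c{(1-c^2)^{3/2}} .$$
The projection $\bar b$ of $b$ onto the span of the normals obeys the same equation, which does not involve $n$.

Write $\bar b=x(b_0+\xi)$ with $\xi\perp b_0$. By symmetry, take $0<x\le1$. Put $t_i=u_i^\top\xi$, so that $c_i=x\cos\theta\,(1+t_i\tan\theta)$. For small $\xi$, all $h_i$ are positive, and
$$\frac12\frac d{dt}\|\xi\|^2=\frac{\cos\theta\sum h_i}x\Big[\tan\theta\,\frac{\sum h_it_i}{\sum h_i}-\|\xi\|^2\Big]. \tag{7}$$
The factor $H'$ in $h_i$ decreases with $t_i$. By Chebyshev's association inequality, replacing $h_i$ by $\mu(c_i)$ can only increase the weighted mean in (7).

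For $0<c\le\cos\theta$, we have $c\mu'(c)/\mu(c)\le1+3\cot^2\theta$. Also $\sum t_i=0$ and $\frac15\sum t_i^2=\|\xi\|^2/4$. By Taylor expansion, uniformly in $x$, the bracket in (7) is at most
$$\Big(\frac{\tan^2\theta+3}4-1\Big)\|\xi\|^2+O(\|\xi\|^3)=-\frac{\|\xi\|^2}{12}+O(\|\xi\|^3).$$
Thus a narrow double cone $\{\|\xi\|\le\xi_0\}$ is forward invariant. It is bounded away from the normals.

The linearization at $\bar b=0$ is $H'(1)\sum b_ib_i^\top$. The sum has eigenvalue $3$ along $b_0$ and $1/2$ in the other four directions. The linear flow therefore carries any direction not orthogonal to $b_0$ into the interior of the cone in finite time. The nonlinear flow does the same, while staying near zero, if it starts close enough to zero in that direction.

Finally, $\bar b(0)$ has a uniform direction, independent of its length, and its length tends to zero in probability as $n\to\infty$. □

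## IV. Robust formulation with signed weights

By Theorem 3, a loss on the residual that handles five hyperplanes must give some residuals negative weight. For an integer $\ell\ge0$ and a width $\beta>0$, define on the unit sphere
$$f_N(b)=\frac1N\sum_j\psi_\ell(b^\top y_j/\beta),\qquad\psi_\ell(t)=\frac{\mathbb E[g^{2\ell}\cos(tg)]}{\mathbb E[g^{2\ell}]} .$$
The weight $-\psi_\ell'$ is $e^{-t^2/2}$ times a Hermite polynomial of degree $2\ell+1$, so it changes sign $\ell$ times on $(0,\infty)$. The case $\ell=0$ is the usual Gaussian (Welsch) score. We now allow independent noise $\mathcal N(0,\tau^2I)$ to be added to every point.

**Theorem 4.** *Let $s\le L=2\ell+4$, $0<\varepsilon\le1$, $\beta=\varepsilon^2/(4L)$ and $\tau\le\beta$. There is an absolute constant $C$ such that, if*
$$N\ge(L/\varepsilon)^{CL}(1-\pi_0)^{-3}\,n\log n,$$
*then the following holds with probability at least $1-1/n$. Every critical point of $f_N$ with negative semidefinite Hessian satisfies $\min_{i\ge1}\|P_ib\|<\varepsilon$. From almost every start, the ascending gradient flow converges to such a point.*

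For a hyperplane, $\|P_ib\|$ is the sine of the angle between $b$ and the normal. The sample bound does not involve the angles between the subspaces or their individual proportions.

*Proof.* Put $q=2\ell+1$ and $\kappa^2=\beta^2+\tau^2$. Gaussian integration gives $\mathbb E\psi_\ell(rg/\beta)=(1+r^2/\beta^2)^{-q/2}$. Therefore
$$\mathbb Ef_N=\mathrm{const}+\beta^qU_{q,\kappa},\qquad\kappa\le\varepsilon^2/(2L).$$
By Lemma 2, it suffices to show that the first and second directional derivatives of $f_N$ are uniformly within $\eta=\beta^q\varepsilon(1-\pi_0)/64$ of their means. We use a net argument, as in [21].

These derivatives are the sample means of
$$\frac{v^\top y}\beta\,\psi_\ell'\Big(\frac{b^\top y}\beta\Big)\quad\text{and}\quad\frac{(v^\top y)^2}{\beta^2}\,\psi_\ell''\Big(\frac{b^\top y}\beta\Big)-\frac{b^\top y}\beta\,\psi_\ell'\Big(\frac{b^\top y}\beta\Big).$$
For $j\le3$, Hölder's inequality gives $|\psi_\ell^{(j)}|\le(\mathbb Eg^{2\ell+4}/\mathbb Eg^{2\ell})^{j/4}\le L^{j/2}$. Both variables thus have subexponential norm $O(L\beta^{-2})$. Both are Lipschitz in $(b,v)$ with constant $O(L^{3/2}\beta^{-3}(1+\|y\|)^3)$.

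By Markov's inequality, the sample mean of this constant is $O(L^{3/2}\beta^{-3}n^{5/2})$ with probability at least $1-1/(2n)$. It is then enough to have deviation at most $\eta/2$ on a net of logarithmic size $O(n\log(nL/\beta\eta))$. Bernstein's inequality gives this with probability at least $1-1/(2n)$ once
$$N\ge C'L^2\beta^{-4}\eta^{-2}\,n\log(nL/\beta\eta),$$
which the stated bound implies.

The last claim uses two known facts. The gradient flow of an analytic function on the sphere converges to a critical point [22]. For a diffeomorphism, the set of points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one has measure zero [23]. Apply the second fact to the time-one map of the flow. □

For noise-free hyperplanes, one convex step then gives exact recovery, whatever $s$ is. Indeed, if $\|P_ib\|\le\zeta$, Lemma 5 applies to $Q_\sigma=bb^\top$ with $\mathcal I=\{i\}$, because $\zeta=o(\sigma)$. Thus $\mathcal T(bb^\top)=\{I-P_i\}$ for small $\zeta$ and large $N$.

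The number $2\ell+4$ cannot be improved by another kernel.

**Theorem 5.** *Let $\psi\ne0$ be an even Schwartz function whose derivative changes sign at most $\ell$ times on $(0,\infty)$. Under the model $\mathcal A_{2\ell+5}$, there is $c>0$ such that, for all small $\beta$, the score $\mathbb E\psi(b^\top y/\beta)$ has a local maximum with $\min_{i\ge1}\|P_ib\|\ge c$.*

*Proof.* Suppose that $\int t^{2j}\psi(t)\,dt=0$ for all $j\le\ell$. Integration by parts makes $\psi'$ orthogonal on $(0,\infty)$ to $t\prod_a(t^2-t_a^2)$, where the $t_a$ are its sign changes. The product of these two functions has constant sign, so $\psi'=0$, a contradiction.

Let $j\le\ell$ be the first index with a nonzero moment, and put $q=2j+1$. Expanding the exponential gives, for some $c_0\ne0$,
$$\mathbb E\psi(rg/\beta)=\frac\beta{r\sqrt{2\pi}}\int\psi(t)e^{-\beta^2t^2/(2r^2)}dt=(c_0+o(1))(\beta/r)^q .$$
The score divided by $\beta^q$ therefore converges to $c_0U_{q,0}$, uniformly on compact sets that avoid the normals.

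If $c_0>0$, take a small closed ball about $b_0$ and use (6). If $c_0<0$, take the compact set $\{U_{q,0}\le2\min U_{q,0}\}$. In both cases the set avoids the normals, and the maximum of the limit over the set exceeds its maximum over the boundary. The same then holds for the score when $\beta$ is small. □

## V. Relation to the reported experiments

We report no new simulations. The noise-free experiments of [1] use $s=4$, $n=6$ and $\nu=5$, and their hyperplane case runs exactly the step (1). They satisfy $\nu>n/2$ and use the largest number of subspaces for which a guarantee over all arrangements is possible. Theorem 2 shows that the guarantee fails with one more hyperplane in the same space. We do not claim that the sample size used in [1] lies within the range of Theorem 1.

## VI. Conclusion

Reweighting removes the need for a dominant subspace in every arrangement of up to four subspaces. No monotone loss does so for five, and each sign change in the weights allows exactly two more.

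Theorem 1 is asymptotic and gives no useful bound on sample size or running time, whereas Theorem 4 gives an explicit sample size for the smooth score. Our positive results rely on isotropy within each subspace. The boundary case $\nu=n/2$ and the behavior of the convex scheme without perturbations remain open.
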